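\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hF}{{}_1F_1}
\newcommand{\mb}{\mathbf}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bOm}{\boldsymbol{\Omega}}

\begin{document}

\begin{frontmatter}

\title{A Reflection Proof of the Chi-Square Mixture Representation for the
Scalar Schur Complement in a Wishart Matrix with Rank-1 Noncentrality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a real $p\times p$ Wishart matrix with an integer number
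$n\ge p\ge 2$ of degrees of freedom, a positive definite covariance matrix,
and a rank-1 noncentrality matrix. Siriteanu, Kuriki, Richards, and Takemura
proved that its scaled scalar Schur complement follows a mixture of central
chi-square distributions, with noncentral-beta-mixed Poisson weights. We give
a short, self-contained proof of their theorem, including the explicit
formulas. A single reflection displays the beta variable as a ratio of sums of
squares of one Gaussian vector. It replaces both the matrix inversion lemma
and the distribution theory of Hotelling's $T^2$-statistic.
\end{abstract}

\begin{keyword}
Householder reflection; noncentral beta distribution; Schur complement.
\end{keyword}

\end{frontmatter}

\section{Introduction}

\subsection{Motivating a simpler proof}

This paper concerns the scalar Schur complement in a real noncentral Wishart
matrix. In statistics, it is the residual sum of squares left when one column
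of a Gaussian matrix is regressed on the other columns. In wireless
communications, its complex counterpart determines the signal-to-noise ratio
of zero-forcing detection \cite{zf}.

Siriteanu, Kuriki, Richards, and Takemura \cite{skrt} showed that, after
scaling, it follows a mixture of central $\chi^2$ distributions. The weights
are governed by a random variable $u$, the squared distance from a fixed unit
vector to the span of the other columns. Their main result
\cite[Proposition~2]{skrt} is that, for a rank-1 mean matrix, $u$ is
noncentral beta distributed, so that the weights and the associated generating
functions can be written with confluent Appell functions.

We know of two earlier derivations for the rank-1 case. The first, for complex
matrices \cite[Sec.~III]{zf}, uses row and column transformations and a QR
decomposition to factor $u$ into two terms. These are shown to be independent
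beta variables, one noncentral and one central, and are averaged out in turn.
The second \cite[Sec.~4.2]{skrt} uses a canonical form and the matrix
inversion lemma to write $u=1/(1+T^2)$. It then quotes the noncentral
distribution of Hotelling's $T^2$ from
\cite[Theorems~5.2.2,~5.4.1]{anderson}, where the probabilistic work is done.

\subsection{Contributions and Organization of the Paper}

Our contribution is a direct proof that uses only basic properties of $\chi^2$
variables. When the mean has rank 1, the other columns can be replaced by one
Gaussian vector $\mb z$, whose mean lies along the fixed unit vector $\mb a$,
together with pure noise. The reflection that exchanges $\mb a$ with
$\mb z/\|\mb z\|$ does not change the distribution of the noise. Hence $u$ is
the fraction of $\|\mb z\|^2$ that is orthogonal to an independent subspace
containing the mean of $\mb z$. Such a fraction is noncentral beta by
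definition. The argument also covers the case in which the other columns have
mean zero, which is treated separately in \cite[Sec.~4.1]{skrt}.

The ingredients have precedents. The conditioning in Sections~\ref{sec:sc}
and~\ref{sec:mix} is that of \cite{skrt}, and is proved again for
completeness. The mean is moved into a single column as in
\cite[Sec.~III.C]{zf}. Orthogonal matrices that depend on a random vector were
applied to $T^2$ by Wijsman \cite{wijsman} and Bowker \cite{bowker}. In the
central case, trading a random subspace for a random vector is a classical
device \cite{hotelling}; see also \cite{langsrud}. A recent formulation is
\cite[Theorem~1.3]{duality}; it requires a rotation-invariant random matrix,
which excludes a nonzero mean. Finally, Fisher \cite{fisher} observed that the
noncentral distribution found by Bose and Roy \cite{boseroy} agrees with one
arising in regression on fixed regressors. The reflection turns this agreement
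into an identity between random variables. We know of no earlier use of this
exchange for the present problem.

Section~\ref{sec:sc} gives the conditional distribution of the Schur
complement. Section~\ref{sec:mix} deduces the mixture representation for an
arbitrary mean. Section~\ref{sec:rank1} proves the rank-1 theorem.

\subsection{Notation}

\begin{itemize}
\item Boldface letters are vectors and matrices, and a prime denotes
transposition. We write $\spn(\cdot)$ for the span of all the columns listed,
and $\dist(\mb x,V)$ for the Euclidean distance from $\mb x$ to a
subspace~$V$.

\item $\chi^2_r(\delta)$ is the distribution of $\|\mb y\|^2$ when
$\mb y\sim\mathcal N_r(\mb m,\mb I_r)$ and $\|\mb m\|^2=\delta$. The density
of $\chi^2_r=\chi^2_r(0)$ is $g_r$. We abbreviate probability density function
to p.d.f., moment-generating function to m.g.f., and probability-generating
function to p.g.f.

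\item $B(\cdot,\cdot)$ is the beta function, $(x)_j=x(x+1)\cdots(x+j-1)$ with
$(x)_0=1$, and
\[
\hF(b;c;w)=\sum_{j\ge0}\frac{(b)_j}{(c)_j}\frac{w^j}{j!},\qquad
\Phi_2(b_1,b_2;c;w,z)=\sum_{j,l\ge0}
\frac{(b_1)_j(b_2)_l}{(c)_{j+l}}\frac{w^jz^l}{j!\,l!}.
\]

\item We refer to three textbook facts by the following labels.
\begin{itemize}
\item[(F1)] If $\mb y\sim\mathcal N_n(\mb m,\mb I_n)$ and $\mb Q$ is a fixed
orthogonal projector of rank $r$, $0<r<n$, then
\[
\|\mb Q\mb y\|^2\sim\chi^2_r(\|\mb Q\mb m\|^2),\qquad
\|\mb y-\mb Q\mb y\|^2\sim\chi^2_{n-r}(\|\mb m-\mb Q\mb m\|^2),
\]
and these two variables are independent.
\item[(F2)] $\chi^2_r(\delta)$ is the mixture of the distributions
$\chi^2_{r+2l}$, $l\ge0$, with Poisson weights $e^{-\delta/2}(\delta/2)^l/l!$.
The m.g.f.\ of $\chi^2_r$ is $(1-2\theta)^{-r/2}$, $\theta<1/2$.
\item[(F3)] If $\xi\sim\chi^2_r$ and $\eta\sim\chi^2_s$ are independent, then
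$\xi/(\xi+\eta)$ has the distribution $Beta(r/2,s/2)$, whose $j$th moment is
$(r/2)_j/((r+s)/2)_j$.
\end{itemize}
\end{itemize}

\section{Conditional distribution of the scalar Schur complement}
\label{sec:sc}

\subsection{The scalar Schur complement as a squared distance}

Throughout, $n\ge p\ge2$ and $\nu=n-p+1$. The random matrix
$\mb X\in\mathbb R^{n\times p}$ has mean $\mb M$ and independent Gaussian rows
with a common positive definite covariance matrix $\bSig$. Thus
$\mb W=\mb X'\mb X$ is Wishart, and its noncentrality matrix
$\bOm=\bSig^{-1}\mb M'\mb M$ has the same rank as $\mb M$. Split off the first
column:
\[
\mb X=\begin{pmatrix}\mb x_1&\mb X_2\end{pmatrix},\qquad
\mb M=\begin{pmatrix}\mb m_1&\mb M_2\end{pmatrix},\qquad
\bSig=\begin{pmatrix}\sigma_{11}&\bsig_{21}'\\
\bsig_{21}&\bSig_{22}\end{pmatrix}.
\]
Almost surely $\mb X_2$ has rank $p-1$, so the orthogonal projector $\mb Q_2$
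onto $\spn(\mb X_2)^\perp$ has rank $\nu$. The scalar Schur complements in
$\mb W$ and $\bSig$ are
\begin{align*}
w_{11\cdot2}
&=\mb x_1'\mb x_1-\mb x_1'\mb X_2(\mb X_2'\mb X_2)^{-1}\mb X_2'\mb x_1
=\|\mb Q_2\mb x_1\|^2,\\
\sigma_{11\cdot2}&=\sigma_{11}-\bsig_{21}'\bSig_{22}^{-1}\bsig_{21}.
\end{align*}
We study their ratio $\rho=w_{11\cdot2}/\sigma_{11\cdot2}$.

\subsection{Conditioning on the remaining columns}

Set
\[
\tilde{\mb x}_1=\mb x_1-\mb X_2\bSig_{22}^{-1}\bsig_{21},\qquad
\tilde{\mb m}_1=\mb m_1-\mb M_2\bSig_{22}^{-1}\bsig_{21},\qquad
\lambda=\frac{\|\tilde{\mb m}_1\|^2}{\sigma_{11\cdot2}}.
\]
Let $\mb a=\tilde{\mb m}_1/\|\tilde{\mb m}_1\|$. If $\tilde{\mb m}_1=\mb 0$,
let $\mb a$ instead be any unit vector, chosen in $\spn(\mb M)$ when
$\mb M\ne\mb 0$. Define
\begin{equation}\label{eq:u}
u=\|\mb Q_2\mb a\|^2=\dist^2\bigl(\mb a,\spn(\mb X_2)\bigr)\in[0,1].
\end{equation}
The vector
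$\tilde{\mb x}_1\sim\mathcal N_n(\tilde{\mb m}_1,\sigma_{11\cdot2}\mb I_n)$ is
jointly Gaussian with $\mb X_2$ and uncorrelated with it, hence independent of
it. Since $\mb Q_2\mb x_1=\mb Q_2\tilde{\mb x}_1$, (F1) gives
\begin{equation}\label{eq:cond}
\rho\mid\mb X_2\sim\chi^2_\nu(\lambda u).
\end{equation}

\section{The mixture weights, their p.g.f., and the mixture m.g.f.}
\label{sec:mix}

Averaging \eqref{eq:cond} yields the general results of \cite[Sec.~3]{skrt}.

\begin{proposition}\label{prop:mix}
For every $\mb M$, the p.d.f.\ of $\rho$ is $\sum_{k\ge0}\beta_k\,g_{\nu+2k}$,
where
\begin{equation}\label{eq:weights}
\beta_k=\frac{(\lambda/2)^k}{k!}\,\E\bigl[u^ke^{-\lambda u/2}\bigr].
\end{equation}
For $s\in\mathbb R$ and $\theta<1/2$, the p.g.f.\ $G(s)=\sum_k\beta_ks^k$ and
the m.g.f.\ of $\rho$ are
\begin{equation}\label{eq:gf}
G(s)=\E\bigl[e^{\lambda(s-1)u/2}\bigr],\qquad
M_\rho(\theta)=(1-2\theta)^{-\nu/2}\,G\Bigl(\frac1{1-2\theta}\Bigr).
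\end{equation}
\end{proposition}

\begin{proof}
Apply (F2) to \eqref{eq:cond} and average over $\mb X_2$. This gives the
mixture with weights \eqref{eq:weights}. Because $u$ is bounded,
$\sum_k\beta_ks^k$ may be summed under the expectation, which gives $G$.
Finally, $M_\rho(\theta)=\sum_k\beta_k(1-2\theta)^{-\nu/2-k}$.
\end{proof}

\section{Distribution of the Schur complement for a rank-1 mean}
\label{sec:rank1}

\subsection{The noncentral beta distribution by reflection}

We now prove \cite[Proposition~2]{skrt}. We do not need to assume that
$\mb m_1$, $\tilde{\mb m}_1$, or $\mb M_2$ is nonzero.

\begin{proposition}\label{prop:main}
In the setting of Section~\ref{sec:sc}, let $\rank\mb M=1$ and
$\tau=\tr[\bSig_{22}^{-1}\mb M_2'\mb M_2]$. Then, almost surely,
\begin{equation}\label{eq:ratio}
u=\frac{\xi}{\xi+\eta},\quad\text{with independent }
\xi\sim\chi^2_\nu\text{ and }\eta\sim\chi^2_{p-1}(\tau).
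\end{equation}
Hence $u$ has the noncentral beta distribution $Beta(\nu/2,(p-1)/2,\tau)$,
with p.d.f.
\begin{equation}\label{eq:h}
h(u)=e^{-\tau/2}\sum_{l\ge0}\frac{(\tau/2)^l}{l!}\,
\frac{u^{\nu/2-1}(1-u)^{(p-1)/2+l-1}}{B(\nu/2,(p-1)/2+l)},\qquad 0<u<1.
\end{equation}
For $\theta<1/2$, $k=0,1,\dots$, and $s\in\mathbb R$,
\begin{align}
M_\rho(\theta)
&=(1-2\theta)^{-\nu/2}e^{-\tau/2}\sum_{l\ge0}\frac{(\tau/2)^l}{l!}\,
\hF\Bigl(\frac\nu2;\frac n2+l;\frac{\lambda\theta}{1-2\theta}\Bigr)\notag\\
&=(1-2\theta)^{-\nu/2}e^{-\tau/2}\,
\Phi_2\Bigl(\frac\nu2,\frac n2;\frac n2;
\frac{\lambda\theta}{1-2\theta},\frac\tau2\Bigr),\label{eq:M}
\end{align}
\begin{align}
\beta_k
&=e^{-\tau/2}\frac{(\lambda/2)^k}{k!}\sum_{l\ge0}\frac{(\tau/2)^l}{l!}
\frac{(\nu/2)_k}{(n/2+l)_k}\,
\hF\Bigl(\frac\nu2+k;\frac n2+k+l;-\frac\lambda2\Bigr)\notag\\
&=e^{-\tau/2}\frac{(\lambda/2)^k}{k!}\frac{(\nu/2)_k}{(n/2)_k}\,
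\Phi_2\Bigl(\frac\nu2+k,\frac n2;\frac n2+k;
-\frac\lambda2,\frac\tau2\Bigr),\label{eq:beta}
\end{align}
\begin{align}
G(s)
&=e^{-\tau/2}\sum_{l\ge0}\frac{(\tau/2)^l}{l!}\,
\hF\Bigl(\frac\nu2;\frac n2+l;\frac\lambda2(s-1)\Bigr)\notag\\
&=e^{-\tau/2}\,\Phi_2\Bigl(\frac\nu2,\frac n2;\frac n2;
\frac\lambda2(s-1),\frac\tau2\Bigr).\label{eq:G}
\end{align}
\end{proposition}

The factor $e^{-\tau/2}$ in \eqref{eq:beta} is missing from Eq.~(25) of the
arXiv version of \cite{skrt}. That is a misprint: without the factor, the
weights sum to $e^{\tau/2}$.

\begin{proof}
First, we move the mean of $\mb X_2$ into one column. Since $\mb a$ spans
$\spn(\mb M)$, we have $\mb M_2\bSig_{22}^{-1/2}=\mb a\mb b'$ with
$\|\mb b\|^2=\tau$. Choose an orthogonal matrix $\mb P$ with
$\mb b'\mb P=(\sqrt\tau,0,\dots,0)$, and write
\[
\mb X_2\bSig_{22}^{-1/2}\mb P=\begin{pmatrix}\mb z&\mb Y\end{pmatrix}.
\]
Then $\spn(\mb X_2)=\spn(\mb z,\mb Y)$ and
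$\mb z\sim\mathcal N_n(\sqrt\tau\,\mb a,\mb I_n)$. The $n\times(p-2)$ matrix
$\mb Y$, which is empty if $p=2$, has independent standard Gaussian entries
and is independent of $\mb z$.

Second, we reflect. Put
\[
\mb v=\frac{\mb z}{\|\mb z\|},\qquad
\mb H=\mb I_n-2\,\frac{(\mb a-\mb v)(\mb a-\mb v)'}{\|\mb a-\mb v\|^2};
\]
both are defined almost surely, as $n\ge2$. The matrix $\mb H$ is orthogonal
and exchanges the unit vectors $\mb a$ and $\mb v$. It preserves distances, so
\eqref{eq:u} becomes
\begin{equation}\label{eq:swap}
u=\dist^2\bigl(\mb a,\spn(\mb v,\mb Y)\bigr)
=\dist^2\bigl(\mb v,\spn(\mb a,\mb H\mb Y)\bigr)
=\frac{\|\mb Q\mb z\|^2}{\|\mb z\|^2},
\end{equation}
where $\mb Q$ is the orthogonal projector onto $\spn(\mb a,\mb H\mb Y)^\perp$.
This subspace is the image of $\spn(\mb X_2)^\perp$ under $\mb H$, so $\mb Q$
has rank $\nu$.

Given $\mb z$, the matrix $\mb H$ is fixed, and so $\mb H\mb Y$ again has
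independent standard Gaussian entries. Thus $\mb H\mb Y$ is independent of
$\mb z$, and so is $\mb Q$, which is a function of $\mb H\mb Y$ alone. Now
condition on $\mb Q$. Since $\mb Q\mb a=\mb 0$, (F1) shows that
\[
\xi=\|\mb Q\mb z\|^2\sim\chi^2_\nu
\quad\text{and}\quad
\eta=\|\mb z-\mb Q\mb z\|^2\sim\chi^2_{p-1}(\tau)
\]
are independent. This joint distribution does not involve $\mb Q$, so it also
holds unconditionally. As $\|\mb z\|^2=\xi+\eta$, \eqref{eq:swap} proves
\eqref{eq:ratio}.

Finally, we read off the formulas. By (F2), applied to $\eta$, and by (F3),
the distribution of $u$ is the mixture of $Beta(\nu/2,(p-1)/2+l)$, $l\ge0$,
with weights $e^{-\tau/2}(\tau/2)^l/l!$. This is \eqref{eq:h}. Expanding
$e^{tu}$ and inserting the beta moments gives, for real $t$,
\begin{equation}\label{eq:series}
\E\bigl[u^ke^{tu}\bigr]
=e^{-\tau/2}\sum_{j,l\ge0}\frac{(\nu/2)_{k+j}}{(n/2+l)_{k+j}}\,
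\frac{t^j(\tau/2)^l}{j!\,l!}.
\end{equation}
The series converges absolutely because the moments are at most $1$. The rule
$(x)_{i+j}=(x)_i(x+i)_j$ gives
\[
\frac{(\nu/2)_{k+j}}{(n/2+l)_{k+j}}
=\frac{(\nu/2)_k}{(n/2+l)_k}\,\frac{(\nu/2+k)_j}{(n/2+k+l)_j}
=\frac{(\nu/2)_k}{(n/2)_k}\,\frac{(\nu/2+k)_j\,(n/2)_l}{(n/2+k)_{j+l}}.
\]
The middle expression turns \eqref{eq:series} into a series of $\hF$
functions, and the last one turns it into a $\Phi_2$ function. By
Proposition~\ref{prop:mix}, taking $t=-\lambda/2$ yields \eqref{eq:beta}.
Taking $k=0$ and $t=\lambda(s-1)/2$ yields \eqref{eq:G}, and then
$s=1/(1-2\theta)$ yields \eqref{eq:M}.
\end{proof}

\subsection{Special cases and comparison with the earlier proofs}

\begin{remark}
If $\mb M_2=\mb 0$, then $\tau=0$ and only the terms with $l=0$ remain. These
are the central beta distribution and the $\hF$ formulas of
\cite[Sec.~4.1]{skrt}. If $\tilde{\mb m}_1=\mb 0$, then $\lambda=0$ and
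$\rho\sim\chi^2_\nu$.
\end{remark}

\begin{remark}
With the usual derivation of the distribution of $T^2$ written out, the proof
in \cite{skrt} reaches the distribution of $u$ through
\begin{enumerate}
\item[(i)] a rotation of the rows that puts the mean into the first row;
\item[(ii)] the matrix inversion lemma, which gives $u=1/(1+T^2)$;
\item[(iii)] a standardization of the columns;
\item[(iv)] an orthogonal transformation that depends on a random vector;
\item[(v)] the formula for the inverse of a partitioned matrix;
\item[(vi)] the distribution of the Schur complement in a second, central
Wishart matrix.
\end{enumerate}
The proof above has counterparts of (iii) and (iv), and then applies (F1)
directly. It needs none of (i), (ii), and (v), involves no second Wishart
matrix, and inverts no random matrix. Compared with \cite{zf}, it needs no QR
decomposition and no calculation for a product of two beta variables.
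\end{remark}

\end{document}
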